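# Optimal Nonlinear Filters for Stochastic Time-Varying Convex Optimization under an Arbitrary Drift Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the optimizer of a strongly convex cost can be tracked from streaming noisy data when it drifts according to an arbitrary stationary law. For large problems and fast sampling, we determine the minimax mean-square error up to constants that depend neither on the law nor on the condition number. The error is the sum of two terms: the error of the optimal filter for a quadratic cost, and the error of the optimal smoother integrated over all admissible curvatures. It is attained by a Bayes filter with an implicit correction step, whose guarantee is global and covers constraints and non-smooth costs. For Gaussian models this is a Kalman filter with a proximal correction and explicit covariances. The formula shows a transition at the roughness of Brownian motion. Ill conditioning costs only a constant factor for smoother drifts, a logarithm at the transition, and a power of the condition number for rougher ones.

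## 1 Introduction

Many decision problems in control and signal processing are driven by a data stream whose distribution moves over time. At the $k$-th sampling instant one receives a data point $y_k$, hence a sampled cost

$$F_k(x)=f(x;y_k)+g(x),\qquad x\in\mathbb R^n,$$

and one wants to follow the minimizer $x_k^\star$ of the expected cost. Here $f$ is $\mu$-strongly convex and $g$ models constraints or regularization.

Simonetto and Massioni [1] proposed to treat this task as nonlinear filtering, with the prediction step as the dynamical model and the optimality residual as the measurement. They derived an extended Kalman filter, and they tuned static gains by dissipativity theory. They also noted that their Kalman filter lacks good convergence guarantees, has no rule for setting its covariances, and does not apply to non-smooth costs. Their design question was which gain yields the smallest tracking error.

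We ask this question of all algorithms and all drift models. *Given the law of the drift, what is the smallest achievable tracking error, and which filter achieves it?*

To see what form an answer can take, suppose first that the cost is quadratic with curvature $s\mu$ and that the gradient noise is Gaussian with variance $\sigma^2$. A sample is then a direct measurement of $x_k^\star$ with noise level $\sigma/(s\mu)$, and the problem is classical. Let $E_{\rm f}$ be the error of the optimal causal filter at $s=1$. Let $m(s)$ be the error of the optimal smoother, which may also use future data.

More curvature means less noise, so one might expect $s=1$ to be the hardest case and $E_{\rm f}$ to be the answer. This is not so. For $\mu$-strongly convex and $L$-smooth costs, we prove that

$$\text{minimax tracking error}\ \asymp\ E_{\rm f}+\int_1^{L/\mu}m(s)\,ds. \tag{1}$$

The precise statement is Theorem 3. The drift need not be Gaussian, Markov or smooth, and $L=\infty$ is allowed.

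### 1.1 Contributions

- We turn the Bayes filter of an arbitrary prior into an optimization algorithm, and we prove a global, non-asymptotic error bound for it (Theorem 1).

- We design the prior from the law of the drift, so that the filter attains (1) in every dimension (Theorem 2). For Gaussian priors we give the covariances explicitly (Propositions 1 and 2).

- We prove the matching lower bound for every stationary law (Theorem 3). It covers randomized algorithms that make any fixed number of gradient, Hessian, proximal or exact-solve calls per sample.

- We identify the transition at roughness exponent $1/2$ (Corollary 1). On Hölder classes, the power-law penalty persists even with a known fixed cost, independent Gaussian noise and unlimited computation (Theorem 4).

### 1.2 Related work

The survey [2] gives an account of time-varying optimization. In the stochastic setting, Cutler, Drusvyatskiy and Harchaoui [3] analyze proximal gradient steps under a bound on the increments of the optimizer. Maity and co-authors [4] add a predictor for smooth drifts. Minimax results under variation or increment budgets appear in [5, 6, 7]. Control-based designs for linear drift models are given in [8, 9], and implicit gradient filters are analyzed in [10]. Each of these works fixes a particular kind of drift. To our knowledge, the optimal error for a general drift law, uniformly in the condition number, was not known.

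Our tools come from other areas. The filter is an implicit form of exponential weights on quadratic surrogate losses, see [11], and kernels on whole trajectories have been used for dynamic regret in [12]. The prior design uses the randomized debiasing of Rhee and Glynn [13]. Guo, Shamai and Verdú [14] showed that, in continuous time, the causal filtering error is an average of smoothing errors over *lower* signal-to-noise ratios. Formula (1) says that convex optimization also pays for the *higher* ones.

Integrated estimation errors were recently linked to Gaussian widths by Pathak and Zhivotovskiy [15] and by Zadik [16]. Versions for a fixed law and under information constraints are in [17, 18]. Lemma 1 below is a conditional variant of these results, and its idea is theirs. Our contribution there is to turn such a coupling into a stream of convex costs.

Hiding an affine piece from an oracle goes back to Nemirovski and Yudin [19], and the proof of Theorem 4 uses Wyner's soft covering [20]. Finally, the exponent $1/2$ also separates well-specified from misspecified rates in regression [21].

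**Organization.** Section 2 states the problem. Section 3 introduces the filter and Section 4 designs its prior. Section 5 contains the main theorem, and Section 6 evaluates it for Gaussian and rough drifts. The proofs are collected in the Appendix.

**Notation.** Norms are Euclidean and logarithms are natural. We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. A probability measure $\nu$ has mean $\bar\nu$ and total variance $\mathrm{Var}(\nu)=\int\|u-\bar\nu\|^2d\nu$. We set

$$\kappa=L/\mu\in[1,\infty],\qquad r=\sigma^2/\mu^2,$$

and we use the convention $\infty\cdot0=0$.

## 2 Problem formulation and assumptions

Fix a horizon $T$ and a filtration $(\mathcal G_k)_{k=0}^T$. Let $x^\star=(x_1^\star,\dots,x_T^\star)\in\mathbb R^{nT}$.

**Assumption 1.** The sampled cost $F_k$ is $\mathcal G_k$-measurable, closed, proper and $\mu$-strongly convex. If $L<\infty$, it is also finite and $L$-smooth.

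**Assumption 2.** The trajectory $x^\star$ is $\mathcal G_0$-measurable. There is a $\mathcal G_k$-measurable $\xi_k\in\partial F_k(x_k^\star)$ such that

$$\mathbb E\big[e^{\langle a,\xi_k\rangle}\mid\mathcal G_{k-1}\big]\le e^{\sigma^2\|a\|^2/2}\qquad\text{for all }a\in\mathbb R^n.$$

Constraints and non-smooth terms correspond to $L=\infty$. Assumption 2 gives $\mathbb E[\xi_k\mid\mathcal G_{k-1}]=0$, so $x_k^\star$ minimizes the conditional expected cost. The noise is restricted only at the optimizer. The trajectory is chosen first, so the shape of the costs may depend on all of it. The samples need not be independent.

**Example 1 (Recurring example).** As in [1, Example 1], let

$$F_k(x)=\varphi(x)-\langle y_k,x\rangle+g(x),$$

where $y_k$ is a nominal signal plus independent $\mathcal N(0,\sigma^2I)$ noise. Assumption 2 holds with $-\xi_k$ equal to that noise. If $\varphi=\frac{s\mu}2\|\cdot\|^2$ and $g=0$, a sample amounts to observing $s x_k^\star+\sqrt r\,Z_k$ with $Z_k$ standard Gaussian.

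### 2.1 Algorithms

A *call* to $F_j$ submits a function $Q$ such that $Q+\frac\mu4\|\cdot\|^2$ is closed, proper and convex. It returns the minimizer of $F_j+Q$, together with the value of $F_j$ and all its derivatives that exist at that point. The indicator of a point gives a gradient or Hessian evaluation, a quadratic gives a proximal step, and $Q=0$ gives an exact solve.

A $(b,C)$-*algorithm* makes, at time $k$, at most $C$ calls to the $b$ most recent costs $F_{k-b+1},\dots,F_k$, and then outputs $x_k$. It may randomize, remember all past answers, and compute without limit. For $g=0$, the filters of [1] with their extrapolation predictors are of this form with $b\le3$.

### 2.2 The filtering benchmark

For a square-integrable random vector $X$, let $Y^s=sX+\sqrt r\,Z$, with $Z$ an independent standard Gaussian. Define

$$\mathrm{mmse}_X(s)=\mathbb E\|X-\mathbb E[X\mid Y^s]\|^2 .$$

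This function is nonincreasing. The I-MMSE identity [14] reads

$$r\,I(X;Y^s)=\int_0^s t\,\mathrm{mmse}_X(t)\,dt. \tag{2}$$

Now let $(X_k)$ be a stationary process in $\mathbb R^d$ with finite variance, and put $m_T=\mathrm{mmse}_{X_{1:T}}/T$. The information $I(X_{1:T};Y^s_{1:T})$ is subadditive in $T$ and concave in $s^2$. By (2), the limit

$$m(s)=\lim_{T\to\infty}m_T(s)$$

therefore exists for all but countably many $s$. Since $m_T(s)\le\min\{\mathbb E\|X_1\|^2,\,dr/s^2\}$, the integrals of $m_T$ converge as well.

The steady-state filtering and prediction errors are the nonincreasing limits

$$E_{\rm f}=\lim_k\mathbb E\|X_k-\mathbb E[X_k\mid Y^1_{1:k}]\|^2,\qquad E_{\rm p}=\lim_k\mathbb E\|X_k-\mathbb E[X_k\mid Y^1_{1:k-1}]\|^2 .$$

We will use two elementary facts:

$$\limsup_T m_T(1)\le E_{\rm f},\qquad 2\int_0^1 s\,m(s)\,ds\le E_{\rm p}. \tag{3}$$

The first holds because smoothing is at least as accurate as filtering. The second follows from (2) and the chain rule, since $2r\,I(X_k;Y^1_k\mid Y^1_{1:k-1})$ is at most the prediction error at time $k$.

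## 3 A Bayes filter with implicit correction

Let $\pi$ be a prior on trajectories $u=(u_1,\dots,u_T)\in\mathbb R^{nT}$, under which each $u_k$ has full support. We run the ordinary Bayes filter for direct measurements with noise variance $4r$.

No such measurement is available, so we construct one. We choose $z_k$ so that the quadratic $\frac\mu4\|\cdot-z_k\|^2$ and the cost $F_k$ have the same slope at the *corrected* estimate.

> **Algorithm 1 (TV-BAYES).** Set $\rho_0=\pi$. For $k=1,\dots,T$:
>
> 1. *Prediction.* For $z\in\mathbb R^n$, let $\rho_k^z(du)\propto e^{-\|z-u_k\|^2/(8r)}\rho_{k-1}(du)$, and let $D_k(z)$ be the mean of $u_k$ under $\rho_k^z$.
> 2. *Correction.* Receive $F_k$ and find $(x_k,z_k)$ such that
> $$x_k=D_k(z_k),\qquad \tfrac\mu2(x_k-z_k)\in\partial F_k(x_k). \tag{4}$$
> 3. Output $x_k$ and set $\rho_k=\rho_k^{z_k}$.

**Theorem 1.** *Let Assumptions 1–2 hold. System (4) has a unique solution, which is obtained with one call to $F_k$. For every $\mathcal G_0$-measurable probability measure $\nu$ on $\mathbb R^{nT}$ with finite variance,*

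$$\sum_{k=1}^T\|x_k-x_k^\star\|^2\le 4r\,\mathrm{KL}(\nu\|\pi)+\tfrac12\mathrm{Var}(\nu)+\tfrac{\kappa+1}2\|\bar\nu-x^\star\|^2+4r\log M, \tag{5}$$

*where $M>0$ is a random variable with $\mathbb E[M\mid\mathcal G_0]\le1$.*

The last term has nonpositive expectation, and it is at most $4r\log(1/\delta)$ with probability $1-\delta$. The iterates are feasible by (4). The measure $\nu$ appears only in the analysis, and it can be read as a randomized description of $x^\star$.

The feature of (5) that we will exploit is that $\kappa$ multiplies only the *bias* of this description. Its variance is charged at a fixed rate.

**Proposition 1 (A proximal Kalman filter).** *Let $\pi$ be Gaussian, and let $x_{k|k-1}$ and $P_{k|k-1}$ be the mean and covariance of $u_k$ under $\rho_{k-1}$. Then*

$$x_k=\arg\min_x\Big\{F_k(x)+\tfrac{\sigma^2}{\mu}(x-x_{k|k-1})^{\mathsf T}P_{k|k-1}^{-1}(x-x_{k|k-1})\Big\}.$$

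*The law $\rho_k$ is the usual Kalman update with noise covariance $4rI$ and measurement*

$$z_k=x_k+4rP_{k|k-1}^{-1}(x_k-x_{k|k-1}).$$

For a linear state-space prior, each period thus takes one Kalman step and one proximal step, and the Riccati recursion can be run offline. No Hessians or linearizations are involved. For a general prior, the algorithm has the computational burden of nonlinear filtering, and we make no efficiency claim.

## 4 Filter design

### 4.1 The general case

Suppose that $x^\star$ is a random vector $X$ with known law, up to an unknown constant offset. By (5), we need a description of $X$ that carries little information and has almost no bias. A smoothed estimate of $X$ carries little information but is biased. We remove the bias by occasionally adding a magnified detail from a finer scale.

Let $\mathsf B$ be a standard Brownian motion in $\mathbb R^{nT}$, independent of $X$, and set

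$$J=\lfloor\log_2\kappa\rfloor,\qquad Y_j=X+\sqrt r\,\mathsf B(4^{-j}),\qquad \hat X_j=\mathbb E[X\mid Y_j].$$

Draw an independent level $\iota$, with $\mathbb P(\iota=j)=2^{-j}$ for $1\le j\le J$ and $\mathbb P(\iota=0)=2^{-J}$. Define

$$U=\hat X_0+2^\iota(\hat X_\iota-\hat X_{\iota-1})\ \text{ if }\iota\ge1,\qquad U=\hat X_0\ \text{ if }\iota=0. \tag{6}$$

The prior $\pi$ is the law of $(U_k+\Theta)_{k\le T}$, with an independent $\Theta\sim\mathcal N(0,rI_n)$.

**Theorem 2.** *Let Assumptions 1–2 hold with $x_k^\star=\theta+X_k$, where $\theta\in\mathbb R^n$ and $X\in\mathbb R^{nT}$ are $\mathcal G_0$-measurable and square integrable. With the prior above, Algorithm 1 satisfies*

$$\mathbb E\sum_{k=1}^T\|x_k-x_k^\star\|^2\le12\int_0^\kappa\min\{s,1\}\,\mathrm{mmse}_X(s)\,ds+2\,\mathbb E\|\theta\|^2+nr\big(2\log T+\tfrac12\big).$$

No stationarity or independence is assumed here.

### 4.2 Tuning the covariances

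When only second moments are known, one can use the Kalman filter of Proposition 1. Define

$$c_\kappa(a)=\min\big\{\kappa a,\ r\log(1+\sqrt{a/r})\big\}.$$

**Proposition 2.** *Let Assumptions 1–2 hold. Let $q_1,\dots,q_T$ be an orthonormal basis of $\mathbb R^T$, and let $a_i>0$ satisfy $\mathbb E\|\sum_kq_i(k)x_k^\star\|^2\le na_i$. Set $\tilde a_i=a_i$ if $c_\kappa(a_i)=\kappa a_i$, and $\tilde a_i=a_i+\sqrt{ra_i}$ otherwise. With the prior*

$$\pi=\mathcal N\Big(0,\ \sum_i\tilde a_i\,q_iq_i^{\mathsf T}\otimes I_n\Big),$$

*Algorithm 1 satisfies*

$$\mathbb E\sum_{k=1}^T\|x_k-x_k^\star\|^2\le7n\sum_{i=1}^Tc_\kappa(a_i).$$

The rule is to inflate each mode by the geometric mean of its power and the noise power. Modes weaker than about $r/\kappa^2$ are left unchanged.

## 5 The optimal tracking error

We now show that Theorem 2 cannot be improved by more than a constant. As is usual for oracle lower bounds, we work in large dimension. Let $(X_k)$ be any stationary process in $\mathbb R^d$ with finite variance. Let $n=Nd$ and

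$$x_k^\star=\theta+(X_k^1,\dots,X_k^N),\qquad\|\theta\|^2\le nr, \tag{7}$$

where the $X^i$ are independent copies of $X$ and $\theta$ is an unknown offset, all $\mathcal G_0$-measurable. The costs may couple the $N$ blocks.

Fix integers $b,C\ge1$ and define

$$\mathcal R_{T,N}=\inf\ \sup\ \frac1{NT}\,\mathbb E\sum_{k=1}^T\|x_k-x_k^\star\|^2 .$$

The infimum is over $(b,C)$-algorithms, which know the law of $X$. The supremum is over instances satisfying (7) and Assumptions 1–2. Put

$$\mathcal R_-=\liminf_{T\to\infty}\liminf_{N\to\infty}\mathcal R_{T,N},\qquad\mathcal R_+=\limsup_{T\to\infty}\sup_N\mathcal R_{T,N}.$$

**Theorem 3 (Main result).** *For every stationary law with finite variance, every $\kappa\in[1,\infty]$ and all $b,C\ge1$,*

$$\max\Big\{E_{\rm f},\ \frac1{1500\,b}\int_1^\kappa m(s)\,ds\Big\}\ \le\ \mathcal R_-\ \le\ \mathcal R_+\ \le\ 6E_{\rm p}+12\int_1^\kappa m(s)\,ds .$$

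*Algorithm 1 achieves the upper bound with $b=C=1$. In particular, if $E_{\rm p}\le4E_{\rm f}$, then (1) holds with constants that depend only on $b$.*

The condition $E_{\rm p}\le4E_{\rm f}$ is what we mean by fast sampling. It holds whenever $\mathbb E\|X_2-X_1\|^2\le E_{\rm f}$, because the last filtered estimate can serve as a prediction. For scalar Gaussian drifts it is equivalent to $E_{\rm p}\le3r$. We have not optimized the numerical constants.

The integral has the following origin. Strong convexity only requires the gradient to be positively correlated with the error *in total*. A cost can meet this requirement by being steep along small fluctuations that the filter cannot resolve. It is then free to carry no information about the offset $\theta$. Each dyadic range of curvatures exploits one scale of fluctuations, and the contributions add up.

**Remark 1.** The theorem has three immediate consequences.

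- Under fast sampling, further calls per sample improve on one implicit correction by at most a constant factor.
- Since $m(s)\le E_{\rm f}$ for $s\ge1$, the loss relative to classical filtering is then at most of order $\kappa$.
- If the drift takes finitely many values and has entropy rate $\mathsf h$, then (2) and Theorem 2 give $\mathcal R_+\le12r\mathsf h$, even for constrained and non-smooth costs.

**Remark 2.** The lower bound is a worst case over costs. For $\kappa=\infty$ it concerns the whole class, not a prescribed $g$. Its proof uses dependent samples and the fact that old samples eventually leave the buffer. Theorem 4 below needs neither.

## 6 Gaussian and rough drifts

For a roughness exponent $\beta>0$, define

$$\Gamma_\beta(\kappa)=\begin{cases}1,&\beta>1/2,\\ \log(1+\kappa),&\beta=1/2,\\ \kappa^{(1-2\beta)/(1+2\beta)},&\beta<1/2.\end{cases}$$

**Corollary 1.** *Let $X$ be a scalar stationary Gaussian process whose spectral density $S$ satisfies $\frac1{2\pi}\int_{-\pi}^\pi\log(1+S/r)\,d\omega\le1$. Then, with constants depending only on $b$,*

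$$\mathcal R_\pm\asymp\int_{-\pi}^\pi c_\kappa(S(\omega))\,d\omega .$$

*In particular, let $S(\omega)=r(1+\tau|\omega|)^{-2\beta-1}$ with time scale $\tau\ge1$. Then, with constants depending only on $b$ and $\beta$,*

$$\mathcal R_\pm\asymp\frac r\tau\,\Gamma_\beta\big(\min\{\kappa,\tau^{\beta+1/2}\}\big).$$

The Kalman error for quadratic costs is of order $r/\tau$. For $\beta>1/2$, every strongly convex problem can therefore be tracked to this order, with or without constraints.

The case $\beta=1/2$ is comparable to a first-order autoregression. There the optimal error for $\kappa=\infty$ is of order $r\log(1+\tau)/\tau$, while the increment-based bound of [3] is of order $r\tau^{-2/3}$.

We finish by showing that the power law is a statistical limit. For $0<\beta\le1$ and $\tau\ge1$, consider the Hölder class

$$\mathcal X=\big\{x^\star:\ \|x_1^\star\|^2\le nr,\ \ \|x_k^\star-x_j^\star\|^2\le nr\,\tau^{-2\beta-1}|k-j|^{2\beta}\ \text{ for all }k,j\big\}.$$

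**Theorem 4.**

*(a) Let $T$ be a power of two. In every dimension there is a Gaussian prior such that, under Assumptions 1–2 with $x^\star\in\mathcal X$, Algorithm 1 satisfies*

$$\frac1{nT}\,\mathbb E\sum_k\|x_k-x_k^\star\|^2\le C_\beta\,r\Big(\frac{\Gamma_\beta(\kappa)}\tau+\frac{1+\log T}T\Big),$$

*where $C_\beta$ depends only on $\beta$.*

*(b) Let $\beta<1/2$ and $2\le\kappa\le\tau^{\beta+1/2}/4$. For every $T$ and all large odd $n$, there is a $\mu$-strongly convex and $L$-smooth $\varphi$ with the following property. In Example 1 with $g=0$, every estimator, even one that knows $\varphi$ and all of $y_1,\dots,y_T$, satisfies*

$$\sup_{x^\star\in\mathcal X}\frac1{nT}\,\mathbb E\sum_k\|x_k-x_k^\star\|^2\ge c\,r\,\frac{\Gamma_\beta(\kappa)}\tau ,$$

*where $c>0$ is an absolute constant.*

## 7 Conclusions

The filtering view of time-varying optimization leads to optimal algorithms for arbitrary drift laws, provided that the correction is implicit and the prior is debiased across scales. The optimal error is the classical filtering error plus an integral of smoothing errors over curvatures. Two questions remain open: the sharp constants in Theorem 3, and whether its lower bound holds for every law when the samples are independent or can be revisited indefinitely.

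## Appendix A. Proofs

The change of variables $x\mapsto\mu x/\sigma$, $F\mapsto\mu F/\sigma^2$ preserves $\kappa$. We therefore take $\mu=\sigma=r=1$ throughout, except in A.2.

### A.1 Proof of Theorem 1

*Solvability.* Let

$$\psi(z)=4\log\int e^{(\langle z,u_k\rangle-\|u_k\|^2/2)/4}\,\rho_{k-1}(du).$$

This function is finite, smooth and convex, and $\nabla\psi=D_k$. The measure $\rho_{k-1}$ is equivalent to $\pi$, so $u_k$ has full support under it. Hence $\psi$ is strictly convex and $\psi(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. Its conjugate $\psi^*$ is thus finite and differentiable, with $\nabla\psi^*=D_k^{-1}$.

Take $Q=\frac12\psi^*-\frac14\|\cdot\|^2$, which is an admissible call. The function $F_k+Q$ is strongly convex, and its optimality condition is (4) with $z_k=\nabla\psi^*(x_k)$.

*The bound.* We use twice the variational inequality

$$\int\phi\,d\rho\le\mathrm{KL}(\rho\|\rho')+\log\int e^\phi\,d\rho'. \tag{8}$$

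Put $G_k=(x_k-z_k)/2\in\partial F_k(x_k)$ and

$$l_k(u)=\tfrac18\big(\|u_k-z_k\|^2-\|x_k-z_k\|^2\big)=\tfrac12\langle G_k,u_k-x_k\rangle+\tfrac18\|u_k-x_k\|^2 .$$

Then $d\rho_k=e^{-l_k}d\rho_{k-1}/\zeta_k$ for a normalizing constant $\zeta_k$. Under $\rho_k$, the vector $u_k$ has mean $x_k$ and a finite total variance $v_k$. Therefore

$$-\log\zeta_k=\mathrm{KL}(\rho_k\|\rho_{k-1})+v_k/8. \tag{9}$$

Define

$$M_k=\int\exp\Big(\tfrac12\langle\xi_k,\bar\nu_k-u_k\rangle-\tfrac18\|\bar\nu_k-u_k\|^2\Big)\rho_{k-1}(du),\qquad M=\prod_kM_k .$$

Both $\rho_{k-1}$ and $\bar\nu_k$ are $\mathcal G_{k-1}$-measurable. Assumption 2 then gives $\mathbb E[M_k\mid\mathcal G_{k-1}]\le1$, so $\mathbb E[M\mid\mathcal G_0]\le1$.

Apply (8) to the exponent in $M_k$, with $\rho=\rho_k$ and $\rho'=\rho_{k-1}$, and use (9). The variance $v_k$ cancels, leaving

$$-\log\zeta_k\ge\tfrac12\langle\xi_k,\bar\nu_k-x_k\rangle-\tfrac18\|\bar\nu_k-x_k\|^2-\log M_k .$$

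On the other hand, $\prod_k\zeta_k=\int e^{-\sum_kl_k}d\pi$. So (8) with $\rho=\nu$ and $\rho'=\pi$ gives

$$-\sum_k\log\zeta_k\le\mathrm{KL}(\nu\|\pi)+\tfrac18\mathrm{Var}(\nu)+\sum_k\Big(\tfrac12\langle G_k,\bar\nu_k-x_k\rangle+\tfrac18\|\bar\nu_k-x_k\|^2\Big).$$

Combining the last two displays and multiplying by four,

$$\sum_k\Big(2\langle G_k-\xi_k,x_k-\bar\nu_k\rangle-\|x_k-\bar\nu_k\|^2\Big)\le4\,\mathrm{KL}(\nu\|\pi)+\tfrac12\mathrm{Var}(\nu)+4\log M. \tag{10}$$

Fix $k$ and write $e=x_k-x_k^\star$, $a=\bar\nu_k-x_k^\star$ and $G_k-\xi_k=e+w$. The $k$-th summand in (10) equals

$$\|e\|^2-\|a\|^2+2\langle w,e-a\rangle .$$

The vector $w$ is a difference of subgradients of the convex function $F_k-\frac12\|\cdot\|^2$, taken at $x_k$ and $x_k^\star$. There are three cases.

- If $1<\kappa<\infty$, cocoercivity gives $\langle w,e\rangle\ge\|w\|^2/(\kappa-1)$. Hence $2\langle w,e-a\rangle\ge-\frac{\kappa-1}2\|a\|^2$.
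- If $\kappa=1$, then $w=0$.
- If $\kappa=\infty$, we may assume $a=0$, and monotonicity gives $\langle w,e\rangle\ge0$.

In each case the summand is at least $\|e\|^2-\frac{\kappa+1}2\|a\|^2$, which proves (5). ∎

### A.2 Proof of Proposition 1

With $P=P_{k|k-1}$, Gaussian conditioning gives

$$D_k(z)=x_{k|k-1}+P(P+4rI)^{-1}(z-x_{k|k-1}).$$

Hence $z_k-x_k=4rP^{-1}(x_k-x_{k|k-1})$. Substituting this in (4) gives the optimality condition of the stated problem. ∎

### A.3 Proof of Theorem 2

Put

$$\Phi=2\int_0^\kappa\min\{s,1\}\,\mathrm{mmse}_X(s)\,ds,\qquad \epsilon_j=\mathrm{mmse}_X(2^j).$$

The observations $Y_0,\dots,Y_{j-1}$ are obtained from $Y_j$ by adding independent noise. So $(\hat X_j)$ is a martingale, and its increments $\delta_j=\hat X_j-\hat X_{j-1}$ satisfy

$$\mathbb E\|\delta_j\|^2=\mathbb E\langle\delta_j,X-\hat X_0\rangle=\epsilon_{j-1}-\epsilon_j .$$

Since $\epsilon_j\le nT4^{-j}$, the series below converge when $J=\infty$.

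*Variance.* By (6) and summation by parts,

$$\mathbb E\|U-X\|^2=\epsilon_0+\sum_{j=1}^J(2^j-2)(\epsilon_{j-1}-\epsilon_j)\le\epsilon_0+\sum_{j=1}^J2^j\epsilon_j\le\Phi .$$

The last step uses $\epsilon_0\le2\int_0^1s\,\mathrm{mmse}_X(s)\,ds$ and $2^j\epsilon_j\le2\int_{2^{j-1}}^{2^j}\mathrm{mmse}_X(s)\,ds$. The expected conditional variance of $U$ given $X$ is thus at most $\Phi$.

*Information.* The vector $U$ is a function of $(\iota,Y_0,\dots,Y_\iota)$. By data processing and (2),

$$I(X;U)\le\sum_j\mathbb P(\iota=j)\,I(X;Y_j)=\int_0^\kappa s\,\mathbb P(2^\iota>s)\,\mathrm{mmse}_X(s)\,ds\le\Phi,$$

because $\mathbb P(2^\iota>s)\le\min\{1,2/s\}$.

*Bias.* If $\kappa=\infty$, the sum telescopes to $\mathbb E[U\mid X]=X$. Otherwise $\mathbb E[U\mid X]=\mathbb E[\hat X_J\mid X]$, so the expected squared bias is at most $\epsilon_J$. Moreover,

$$\tfrac{\kappa+1}2\,\epsilon_J\le\tfrac32\,2^J\epsilon_J\le\tfrac32\Phi .$$

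*Conclusion.* Draw $U$ from its conditional law given $X$, and independently draw $\Theta'\sim\mathcal N(\theta,I_n/T)$. Let $\nu$ be the resulting law of $(U_k+\Theta')_{k\le T}$, for the given $(X,\theta)$. The offset adds $n$ to the variance and nothing to the bias. By data processing,

$$\mathbb E\,\mathrm{KL}(\nu\|\pi)\le I(X;U)+\tfrac12\mathbb E\|\theta\|^2+\tfrac n2\log T .$$

Taking expectations in (5) gives the bound $(4+\frac12+\frac32)\Phi+2\mathbb E\|\theta\|^2+n(2\log T+\frac12)$. ∎

### A.4 Proof of Proposition 2

We take $\nu$ to be a product over the modes $q_i$, so that the first three terms of (5) add over modes. Fix a mode and drop its index.

If $c_\kappa(a)=\kappa a$, let $\nu$ equal the prior in this mode. The expected contribution is at most $na/2+(\kappa+1)na/2\le\frac32n\kappa a$.

Otherwise, let $\nu$ be Gaussian in this mode, centered at the true coefficient, with covariance $\frac{\tilde a}{1+\tilde a}I_n$. There is no bias. The expected relative entropy is at most $\frac n2\big(a/\tilde a+\log(1+\tilde a)\big)$, and the variance is at most $n\log(1+\tilde a)$. Finally,

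$$\frac a{\tilde a}=\frac{\sqrt a}{1+\sqrt a}\le\log(1+\sqrt a),\qquad1+\tilde a\le(1+\sqrt a)^2 .$$

The contribution is thus at most $(2+4+1)\,n\log(1+\sqrt a)$. ∎

### A.5 A supporting result for Theorem 3

The next lemma produces white noise that is well correlated with a signal while carrying little information about it. The argument follows the area identities of [15, 16]; see also [17, 18].

**Lemma 1.** *Let $X$ and $V$ be random vectors, with $X$ square integrable. Let $Y^s=sX+Z_0$, where $Z_0$ is standard Gaussian and independent of $(X,V)$. For $\lambda>0$, put*

$$\epsilon(s)=\mathbb E\|X-\mathbb E[X\mid V,Y^s]\|^2,\qquad A=\int_0^\lambda\epsilon(s)\,ds .$$

*From $(V,Y^\lambda)$ and independent randomness one can generate a standard Gaussian $Z$, independent of $V$, such that*

$$\mathbb E\langle X,Z\rangle\ge A/2,\qquad I(X;Z\mid V)\le\lambda A .$$

*Proof.* Suppose first that $\epsilon(\lambda)=0$. The law of $X$ given $(V,Y^\lambda)$ is equivalent to its law given $V$, so $X$ is a function of $V$. Then $A=0$ and any independent $Z$ works. We may thus assume $\epsilon(\lambda)>0$.

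Let $\hat X=\mathbb E[X\mid V,Y^\lambda]$, and define

$$G(s)=\sup_{X'}\ \mathbb E\Big[\langle Z_0,X'\rangle-\tfrac s2\|X'-X\|^2\Big].$$

The supremum is over random vectors $X'$, on extensions of the probability space, such that $(V,X')$ has the law of $(V,\hat X)$. The objective equals

$$\mathbb E\langle Y^s,X'\rangle-\tfrac s2\big(\mathbb E\|\hat X\|^2+\mathbb E\|X\|^2\big).$$

It is therefore unchanged if $X'$ is redrawn from its conditional law given $(V,Y^s)$, and so is the constraint. After this redraw, $X'$ is a randomized estimator based on $(V,Y^s)$, so $\mathbb E\|X'-X\|^2\ge\epsilon(s)$. Using the same $X'$ at $t<s$ and taking the supremum gives

$$G(t)\ge G(s)+\tfrac{s-t}2\,\epsilon(s).$$

Summing over finer and finer partitions of $[0,\lambda]$ yields $G(0)\ge G(\lambda)+A/2$.

By orthogonality,

$$\mathbb E\langle Z_0,\hat X\rangle=\mathbb E\langle Y^\lambda-\lambda X,\hat X-X\rangle=\lambda\epsilon(\lambda).$$

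The choice $X'=\hat X$ then gives $G(\lambda)\ge\lambda\epsilon(\lambda)/2>0$. Hence some admissible $X'$ has $\mathbb E\langle Z_0,X'\rangle\ge A/2$.

Take the conditional law of $Z_0$ given $(V,X')$, evaluate it at $(V,\hat X)$, and draw $Z$ from it. Then $(V,\hat X,Z)$ has the law of $(V,X',Z_0)$. So $Z$ is standard Gaussian and independent of $V$, and $\mathbb E\langle X,Z\rangle=\mathbb E\langle\hat X,Z\rangle\ge A/2$.

Finally, data processing and (2), applied conditionally on $V$, give

$$I(X;Z\mid V)\le I(X;Y^\lambda\mid V)=\int_0^\lambda s\,\epsilon(s)\,ds\le\lambda A .\qquad∎$$

### A.6 Proof of Theorem 3

The upper bound follows from Theorem 2 and (3), since the smoothing error of $N$ independent blocks is $NTm_T(s)$. The bound $\mathcal R_-\ge E_{\rm f}$ follows from the quadratic case of Example 1, with $s=1$ and $\theta=0$.

For the remaining bound we may assume $\kappa<\infty$, since the class of instances grows with $\kappa$ and the integral converges monotonically. It suffices to prove $\mathcal R_-\ge v$ for every $v$ with

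$$E_{\rm f}<v<\frac1{1500\,b}\int_1^\kappa m(s)\,ds. \tag{11}$$

Put $\ell=\kappa-1$ and $\lambda=\ell/30$. Since $m(s)\le\min\{E_{\rm f},d/s^2\}$ for $s\ge1$, condition (11) implies $\ell\ge1$ and $v\le d$. Fix $T$.

**Step 1: one block.** Take a window $X=X_{1:B}$ with $B$ much larger than $T$. Let $V$ be $X$ plus independent standard Gaussian noise, and let $\bar X=\mathbb E[X\mid V]$. For each phase $j\in\{1,\dots,b\}$, let

$$S_j=\{1\le i\le B:\ i\equiv j\bmod b\}.$$

Apply Lemma 1 to $X_{S_j}$ and $V$, using fresh randomness. We obtain a Gaussian vector $Z=(Z_i)_{i\in S_j}$ and a number $A_j$. Given $(X_{S_j},V)$, the vector $Z$ is independent of the rest of $X$, so $I(X;Z\mid V)\le\lambda A_j$.

Observing more samples can only reduce the error. Moreover, two observations of strengths $1$ and $s$ are equivalent to one of strength $\sqrt{1+s^2}\le1+s$. Since $m_B$ is nonincreasing, we obtain for large $B$

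$$\bar A:=\frac1{bB}\sum_jA_j\ \ge\ \frac1b\int_0^\lambda m_B(1+s)\,ds\ \ge\ \frac1{30\,b}\int_1^\kappa m_B(s)\,ds\ >\ 50v. \tag{12}$$

Fix the phase $j$. Let $Z'$ be a further independent standard Gaussian, and set

$$O=\tfrac12(Z+Z'),\qquad W=\tfrac12(Z-Z'),$$

both extended by zero outside $S_j$. The vectors $O$, $W$ and $V$ are independent. Define

$$w_i=\mathbb E[W_i\mid X,V,O_{1:i}].$$

This sequence has four properties.

1. *Noise.* For $i\in S_j$, we have $w_i-O_i=-\mathbb E[Z_i'\mid X,V,O_{1:i}]$, and $Z_i'$ is independent of $(X,V,O_{1:i-1})$. By Jensen's inequality,
$$\mathbb E\big[e^{\langle a,w_i-O_i\rangle}\mid X,V,O_{1:i-1}\big]\le e^{\|a\|^2/2}.$$
For $i\notin S_j$ this is trivial.

2. *Concealment.* For $i\le i'<i+b$, we have $\mathbb E[w_i\mid V,O_{1:i'}]=0$. Indeed, if $i\in S_j$, then $O_{i+1},\dots,O_{i'}$ vanish, and $W_i$ is centered and independent of $(V,O_{1:i})$. Otherwise $w_i=0$.

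3. *Correlation.* Since $W$ is independent of $V$ and $Z'$ is independent of $X$,
$$\sum_i\mathbb E\langle w_i,X_i-\bar X_i\rangle=\tfrac12\mathbb E\langle Z,X_{S_j}\rangle\ge A_j/4 .$$

4. *Energy.* By (8), a law with mean $a$ has relative entropy at least $\|a\|^2$ with respect to $\mathcal N(0,I/2)$. Therefore
$$\sum_i\mathbb E\|w_i\|^2\le\mathbb E\big\|\mathbb E[W\mid X,V,O]\big\|^2\le I(W;X,V,O).$$
The last quantity equals $I(W;X\mid V,O)$, which is at most $I(Z,Z';X\mid V)=I(Z;X\mid V)\le\lambda A_j$.

**Step 2: many blocks.** Take $N$ independent blocks as above. Each has its own uniform phase $j$ and its own independent uniform shift $t\in\{0,\dots,B-T\}$. At time $k\le T$, a block uses its index $i=k+t$. Write $\mathbf X_k,\bar{\mathbf X}_k,\mathbf O_k,\mathbf w_k$ for the stacked vectors.

Independently of everything else, let the blocks of $\theta$ be $\pm\sqrt v$ times a fixed unit vector, with independent fair signs. By stationarity, $x_k^\star=\theta+\mathbf X_k$ satisfies (7).

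For a fixed $k$, averaging over the shift omits only $T-1$ of the $B$ indices, and the omitted terms are bounded uniformly in $B$. By properties 3 and 4, (3), (11) and (12), we can fix $B$ so large that, for all $k\le T$,

$$\tfrac1N\mathbb E\langle\mathbf w_k,\mathbf X_k-\bar{\mathbf X}_k\rangle\ge\frac{\bar A}5,\qquad\tfrac1N\mathbb E\|\mathbf w_k\|^2\le2\lambda\bar A,\qquad\tfrac1N\mathbb E\|\mathbf X_k-\bar{\mathbf X}_k\|^2\le v. \tag{13}$$

From now on only $N$ tends to infinity.

Let $\mathcal H_k$ be generated by the algorithm's random seed and, for each block, by $(j,t,V,O_{1:k+t})$. Let $\mathcal G_k$ contain in addition $\theta$ and all the $X$'s. By property 1 and the independence of the blocks, $\xi_k=\mathbf w_k-\mathbf O_k$ satisfies the moment bound of Assumption 2.

**Step 3: the costs.** Put $e_k=x_k^\star-\bar{\mathbf X}_k$ and $p_k=\mathbf w_k-e_k$. Define

$$\phi_k(z)=\max\big\{\tfrac12\|z\|^2,\ \langle p_k,z\rangle-Nv\big\},\qquad h_k(x)=\min_z\big\{\phi_k(z)+\tfrac\ell2\|x-z\|^2\big\},$$

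$$F_k(\bar{\mathbf X}_k+x)=\tfrac12\|x\|^2-\langle\mathbf O_k,x\rangle+h_k(x). \tag{14}$$

The Moreau envelope $h_k$ is convex and $\ell$-smooth, so $F_k$ satisfies Assumption 1.

Let $z^\star=e_k-p_k/\ell$, and consider the $\mathcal G_k$-measurable event

$$\langle p_k,z^\star\rangle-\tfrac12\|z^\star\|^2\ge Nv. \tag{15}$$

On this event $p_k\in\partial\phi_k(z^\star)$. Thus $\nabla h_k(e_k)=p_k$, and

$$\nabla F_k(x_k^\star)=e_k-\mathbf O_k+p_k=\xi_k .$$

Off this event, we replace (14) by $F_k(x)=\frac12\|x-x_k^\star\|^2+\langle\xi_k,x\rangle$. Assumptions 1 and 2 then hold for every $N$.

We claim that (15) has probability tending to one. By (12) and (13),

$$\mathbb E\|e_k\|^2\le2Nv,\qquad\mathbb E\langle\mathbf w_k,e_k\rangle\ge N\bar A/5>10Nv .$$

It follows that $\mathbb E\langle p_k,e_k\rangle\ge0$ and $\mathbb E\|p_k\|^2\le\mathbb E\|\mathbf w_k\|^2$. The expectation of the left side of (15) is therefore

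$$\begin{aligned}
&\big(1+\tfrac1\ell\big)\mathbb E\langle p_k,e_k\rangle-\tfrac12\mathbb E\|e_k\|^2-\big(\tfrac1\ell+\tfrac1{2\ell^2}\big)\mathbb E\|p_k\|^2\\
&\qquad\ge\mathbb E\langle\mathbf w_k,e_k\rangle-\tfrac32\mathbb E\|e_k\|^2-\tfrac3{2\ell}\mathbb E\|\mathbf w_k\|^2\ \ge\ N\big(\tfrac{\bar A}5-3v-\tfrac{\bar A}{10}\big)\ >\ 2Nv .
\end{aligned}$$

The left side of (15) is a sum of $N$ i.i.d. integrable terms, so the claim follows from the law of large numbers.

**Step 4: the affine piece is not found.** Let $F_k^\circ$ be given by (14) with $\phi_k$ replaced by $\frac12\|\cdot\|^2$. It is $\mathcal H_k$-measurable, and $F_k^\circ\le F_k$ on the event (15). The minimizer in its envelope is $z=\ell x/(\ell+1)$. On (15), the two costs therefore agree in a neighborhood of $\bar{\mathbf X}_k+x$ whenever this $z$ satisfies

$$\langle p_k,z\rangle-\tfrac12\|z\|^2<Nv. \tag{16}$$

Let $k\le k'<k+b$, and let $z$ be any $\mathcal H_{k'}$-measurable vector. By property 2 and the independence of $\theta$,

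$$\bar p:=\mathbb E[p_k\mid\mathcal H_{k'}]=-\mathbb E[\mathbf X_k-\bar{\mathbf X}_k\mid\mathcal H_{k'}].$$

The blocks of $\bar p$ are i.i.d., with second moment at most $v$ by (13). Hence $\|\bar p\|\le1.1\sqrt{Nv}$ with probability tending to one.

Given $\mathcal H_{k'}$, the blocks of $p_k-\bar p$ are independent and centered. Let $\Lambda$ be the largest of their conditional second moments. It is a maximum of $N$ i.i.d. integrable variables, so $\mathbb E\Lambda=o(N)$. By Chebyshev's inequality,

$$\mathbb P\big(\langle p_k-\bar p,z\rangle>0.1\sqrt{Nv}\,\|z\|\big)\le\frac{100\,\mathbb E\Lambda}{Nv}\to0 .$$

Outside these two exceptional events, the left side of (16) is at most

$$1.2\sqrt{Nv}\,\|z\|-\tfrac12\|z\|^2\le0.72\,Nv .$$

So (16) holds with probability $1-o(1)$, uniformly in the choice of $z$.

Now run a $(b,C)$-algorithm on the costs $F_k^\circ$. Every point returned at time $k'$ is $\mathcal H_{k'}$-measurable, and there are at most $CT$ such points. With probability $1-o(1)$, all the events (15) hold and (16) holds for each of these points.

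A minimizer of $F_k^\circ+Q$ near which $F_k=F_k^\circ$ is also the minimizer of $F_k+Q$, with the same value and derivatives. By induction over the calls, the true run coincides with this one, with probability $1-o(1)$ uniformly over algorithms.

**Step 5: the error.** Let $x_k^\circ$ be the output of the run on the costs $F^\circ_k$. The vector $a=x_k^\circ-\mathbf X_k$ is independent of $\theta$. With the convention $0/0=0$,

$$\|x_k^\circ-x_k^\star\|^2=\|a-\theta\|^2\ge Nv-\langle\theta,a/\|a\|\rangle^2,$$

and the subtracted term has expectation at most $v$. Hence

$$\mathbb E\|x_k-x_k^\star\|^2\ge(1-o(1))Nv-v\qquad\text{for every }k\le T .$$

This gives $\liminf_N\mathcal R_{T,N}\ge v$ for every $T$. ∎

### A.7 Proof of Corollary 1

By Szegő's theorem, the information rate at strength $s$ is $\frac1{4\pi}\int\log(1+s^2S)\,d\omega$. By (2),

$$m(s)=\frac1{2\pi}\int\frac{S}{1+s^2S}\,d\omega .$$

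Put $\eta=\frac1{2\pi}\int\log(1+S)\,d\omega=2\int_0^1s\,m(s)\,ds$, so that $\eta\le1$. The Kolmogorov–Szegő formula gives $E_{\rm p}=e^\eta-1$ and $E_{\rm f}=1-e^{-\eta}$. Both are comparable to $\eta$, so Theorem 3 yields

$$\mathcal R_\pm\asymp\int_{-\pi}^\pi\int_0^\kappa\frac{2\min\{s,1\}\,S}{1+s^2S}\,ds\,d\omega .$$

For $S\ge1$, the inner integral lies between $\log(1+S)$ and $\log(1+S)+2$. For $S<1$, it is comparable to $S\min\{\kappa,S^{-1/2}\}$. In both cases it is comparable to $c_\kappa(S)$, which proves the first claim.

For the stated spectrum, the substitution $t=1+\tau|\omega|$ gives

$$\mathcal R_\pm\asymp\frac1\tau\int_1^{1+\pi\tau}\min\{\kappa t^{-2\beta-1},\,t^{-\beta-1/2}\}\,dt .$$

Splitting the integral at $t=\kappa^{2/(2\beta+1)}$ proves the second claim. ∎

### A.8 Proof of Theorem 4

**Part (a).** Apply Proposition 2 in the Haar basis. For each $l=2,4,\dots,T$, there are $T/l$ basis vectors with support of length $l$. For these, the Hölder condition allows $a=(l/\tau)^{2\beta+1}$. For the constant vector we can take $a=4T^3$. The normalized error is thus at most

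$$7\sum_l\frac1l\,c_\kappa\big((l/\tau)^{2\beta+1}\big)+\frac7T\log(1+2T^{3/2}).$$

The terms with $l>\tau$ sum to $O(1/\tau)$. With $t=\tau/l$, each of the other terms is at most $\tau^{-1}\min\{\kappa t^{-2\beta},t^{1/2-\beta}\}$. Summing along this geometric sequence of $t\ge1$ gives at most a $\beta$-dependent multiple of $\Gamma_\beta(\kappa)/\tau$.

**Part (b).** Let $n=2p+1$ and $\ell=\kappa-1$, and set

$$P=\tau(4\kappa)^{-2/(2\beta+1)}\ge1,\qquad\varepsilon=\tfrac1\pi\,\tau^{-\beta-1/2}P^\beta,\qquad v^2=\kappa p\varepsilon^2/64 .$$

Then $P\kappa^2\varepsilon^2=1/(16\pi^2)$, and $v^2$ is at least an absolute constant times $n\Gamma_\beta(\kappa)/\tau$.

*Trajectories.* Draw two codebooks $\mathcal C_+$ and $\mathcal C_-$, each consisting of $\lceil e^{p/20}\rceil$ independent uniform points of $\{\pm1\}^p$. By Hoeffding's inequality, a given pair has $|\langle c,c'\rangle|>p/2$ with probability at most $2e^{-p/8}$. So, with probability tending to one as $p\to\infty$,

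$$|\langle c,c'\rangle|\le p/2\qquad\text{for all }c\in\mathcal C_+,\ c'\in\mathcal C_-. \tag{17}$$

For a sign $\varsigma\in\{+,-\}$, let $x_k^\star=(\varsigma v,\delta(k))\in\mathbb R\times\mathbb R^{2p}$, where

$$\delta(t)=\varepsilon\big(\sin(\pi t/P)\,c^1(t),\ \cos(\pi t/P)\,c^2(t)\big).$$

The words $c^1(t)$ and $c^2(t)$ are piecewise constant. Each is redrawn independently and uniformly from $\mathcal C_\varsigma$ whenever its trigonometric factor vanishes.

The path $\delta$ is continuous, with norm $\sqrt p\,\varepsilon$ and speed $\pi\sqrt p\,\varepsilon/P$. Therefore

$$\|\delta(k)-\delta(j)\|\le\pi\sqrt p\,\varepsilon\,(|k-j|/P)^\beta .$$

Also $v^2+p\varepsilon^2\le n$, so $x^\star\in\mathcal X$.

*The function.* We use the interpolation theorem of [22]. Finitely many triples $(x_i,g_i,f_i)$ of points, gradients and values come from a $1$-strongly convex and $\kappa$-smooth function if and only if, for all $i,j$,

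$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\tfrac12\|x_i-x_j\|^2+\tfrac1{2\ell}\|g_i-g_j-(x_i-x_j)\|^2 .$$

To each of the finitely many possible points $(\varsigma v,\delta)$, assign the value $0$ and the gradient $(0,(1+\ell/2)\delta)$. All the $\delta$'s have the same norm, so the condition becomes

$$\tfrac\ell8\|\delta_i-\delta_j\|^2\ge\tfrac\kappa{2\ell}(\varsigma_iv-\varsigma_jv)^2 .$$

This is trivial for equal signs. For opposite signs, (17) gives $\|\delta_i-\delta_j\|^2\ge p\varepsilon^2$, and the condition follows from $\ell\ge\kappa/2$. Let $\varphi$ be an interpolating function. The data of Example 1 are then

$$y_k=\big(0,(1+\ell/2)\delta(k)\big)+\mathcal N(0,I).$$

*The sign cannot be detected.* Given the codebooks and the sign, the data split into a pure-noise coordinate and at most $2T$ independent segments, one for each word drawn. A segment has at most $2P$ samples. Its sufficient statistic has the form $\sqrt\alpha\,c+\mathcal N(0,I_p)$, with $\alpha\le2P\kappa^2\varepsilon^2<1/50$.

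Let $\mathsf P_c$ be the density of this statistic. Let $\mathsf P_{\mathcal C}$ be its average over a codebook $\mathcal C$, and $\bar{\mathsf P}$ its average over $\{\pm1\}^p$. Let $Y$ be one coordinate of a draw from $\bar{\mathsf P}$. Since the codewords are independent,

$$\mathbb E\,\chi^2(\mathsf P_{\mathcal C}\|\bar{\mathsf P})\le e^{-p/20}\,\mathbb E_c\!\int\frac{\mathsf P_c^2}{\bar{\mathsf P}}=e^{-p/20}\big(1+\mathbb E\tanh^2(\sqrt\alpha\,Y)\big)^p\le e^{-p/20+2\alpha p}\le e^{-p/100}.$$

Here we used $\mathbb E\tanh^2(\sqrt\alpha\,Y)\le\alpha(1+\alpha)\le2\alpha$.

The density $\bar{\mathsf P}$ does not depend on the sign. For large $p$, we can therefore fix codebooks that satisfy (17) and for which the laws of $(y_1,\dots,y_T)$ under the two signs are within total variation distance $1/2$.

Every $a\in\mathbb R$ satisfies $\frac12\big((a-v)^2+(a+v)^2\big)\ge v^2$. Under a uniform sign, every estimator thus has mean-square error at least $v^2/2$ in the first coordinate, at every time. Some trajectory in $\mathcal X$ then has a time-averaged error at least this large. ∎
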